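# ROBUST RANKINGS FOR METRIC CLUSTERING AND REGULAR QUADRATIC ASSIGNMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximum quadratic assignment in complete graphs whose edge weights satisfy the triangle inequality. We prove that the $n$ vertices can be ranked once, in polynomial time, so that the ranking serves every weighted pattern graph whose components are regular. A random ordering of the pattern, computed without the metric and matched against the ranking, has expected value at least $\frac12$ of the optimum. The constant is best possible: for fixed $\varepsilon,\eta>0$, no summary of the metric in $n^{2-\eta}$ bits guarantees $\frac12+\varepsilon$ for all such patterns. We use the ranking to obtain a deterministic $\frac12$-approximation for metric maximum clustering with arbitrary given cluster sizes.

**Key words.** robust ranking, maximum clustering, quadratic assignment

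**AMS subject classifications.** 05C70, 68W25, 90C27

## 1. Introduction.

Let $G=(V,E)$ be a complete graph on $n$ vertices with nonnegative weights $w(u,v)$ that satisfy the triangle inequality, and put $w(v,v)=0$. A *pattern* is a set $I$ of $n$ *places* with weights $a_{ij}=a_{ji}\ge0$ and $a_{ii}=0$. The *value* of a bijection $\varphi:I\to V$ is
$$\sum_{\{i,j\}}a_{ij}\,w(\varphi(i),\varphi(j)),$$
and $opt$ is the largest value. The *degree* of a place is $d_i=\sum_j a_{ij}$. A pattern is *componentwise regular* if $a_{ij}>0$ implies $d_i=d_j$. Examples are disjoint cliques of any sizes and priorities, disjoint cycles of any lengths, and all regular graphs.

A *ranking* is an ordered partition of $V$ into sets of one or two vertices. Breaking its ties by independent fair coins gives a list $v_1,\ldots,v_n$. A *rule* receives a pattern, and nothing about $G$, and produces a random ordering $i_1,\ldots,i_n$ of the places. Vertex $v_t$ is then assigned to place $i_t$. We call a ranking and a rule *$\alpha$-robust* for a class of patterns if the expected value is at least $\alpha\cdot opt$ for every pattern in the class. We prove that a ranking and a rule, both computable in polynomial time, are $\frac12$-robust for the componentwise regular patterns. On the other hand, no larger constant is attainable for this class, even with unlimited time and with almost quadratically many bits about the metric.

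The question comes from Hassin and Rubinstein [5]. They found one matching whose $p$ heaviest edges are within $\frac1{\sqrt2}$ of a maximum $p$-matching for every $p$. From it they derived a $\frac1{2\sqrt2}$-approximation for METRIC MAXIMUM CLUSTERING WITH GIVEN CLUSTER SIZES, where the pattern consists of disjoint cliques. The randomized matchings of Matuschke, Skutella, and Soto [9] raise this factor to $1/(2\ln4)\approx0.36$. The factor $\frac12$ was obtained for clusters of equal size in [7], and a single greedy ordering attains it for one cluster of any size [4]. For unequal sizes, Hassin and Rubinstein [6] gave a guarantee that tends to $\frac12$ as the smallest size grows. Our construction starts from two ideas of [6]: maximum matchings with nested vertex sets, and a random distribution of their vertices. The new elements are the ranking by fractional matchings, the rule of section 3, which handles all componentwise regular patterns with no loss for small components, and the matching impossibility result.

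For general patterns, Arkin, Hassin, and Sviridenko [3] obtained the factor $\frac14$, and Nagarajan and Sviridenko [10] obtained $\frac12(1-\frac1e)\approx0.316$. The latter algorithm loses a factor of 2 in passing to a greedy matching, and then approximates a covering problem on the pattern. For disjoint cliques that covering problem is easy, which gives another route to $\frac12$ for clustering. For regular patterns in general it is NP-hard, and our rule avoids it. We do not know whether $\frac12$-robustness extends to arbitrary patterns.

In section 2, we construct the ranking and give a condition under which a rule can exploit it. The main theorem is proved in section 3, where we also treat a class of bipartite patterns. Section 4 contains the application to clustering, and section 5 shows that $\frac12$ cannot be improved.

For $X\subseteq V$ we write $w(z,X)=\sum_{x\in X}w(z,x)$. We use summation by parts in the following form. If $x_1\ge\cdots\ge x_r\ge0$ and $\sum_{s\le t}y_s\ge\sum_{s\le t}y'_s$ for all $t\le r$, then
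$$\sum_{s=1}^r x_sy_s\ \ge\ \sum_{s=1}^r x_sy'_s. \tag{1.1}$$
The condition $x_r\ge0$ is not needed when $y$ and $y'$ have the same total.

## 2. Robust rankings.

A *$t$-linkage* is a set of $t$ arcs $(x,y)\in V\times V$ with distinct tails and distinct heads. Loops are allowed. Equivalently, it is a $t$-matching in the complete bipartite graph on two copies of $V$. A linkage whose tails and heads both form the set $X$ is a *permutation of $X$*. Let $m(t)$ be the maximum weight of a $t$-linkage, and set
$$h(t)=\tfrac12 m(t),\qquad g_t=h(t)-h(t-1).$$

We need two standard facts about bipartite matchings (see [11, Chapter 17]). First, $m$ is concave, so that $g_1\ge\cdots\ge g_n$. Second, one augmenting path computation turns any maximum $t$-linkage, $t<n$, into a maximum $(t+1)$-linkage that keeps all previous tails and heads.

LEMMA 2.1. *One can compute in polynomial time a chain $\emptyset=X_0\subset X_1\subset\cdots\subset X_q=V$ with the following properties.*

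(i) *Each $X_j$ has a permutation of weight $m(|X_j|)$.*

(ii) *$|X_{j+1}\setminus X_j|\le2$. If equality holds and $t=|X_j|$, then $2h(t+1)=h(t)+h(t+2)$.*

*Proof.* Suppose that $X$ has $t<n$ vertices and a permutation of weight $m(t)$. Augment it to a linkage $L$ of weight $m(t+1)$, with tails $X\cup\{x\}$ and heads $X\cup\{y\}$. If $x=y$, then $X\cup\{x\}$ is the next set.

Otherwise $L$ consists of disjoint cycles and one directed path from $x$ to $y$, say with $\ell$ arcs. Form $L_1$ by keeping the cycles and replacing the path by its odd-numbered arcs together with their reversals. Form $L_0$ in the same way from the even-numbered arcs. Since $w$ is symmetric, the weights of $L_0$ and $L_1$ sum to $2m(t+1)$.

If $\ell$ is even, then $L_1$ is a permutation of $X\cup\{x\}$ and $L_0$ is a permutation of $X\cup\{y\}$. Neither weighs more than $m(t+1)$, so both weigh exactly $m(t+1)$. We continue with $X\cup\{x\}$.

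If $\ell$ is odd, then $L_0$ is a permutation of $X$ and $L_1$ is a permutation of $X\cup\{x,y\}$. Hence $2m(t+1)\le m(t)+m(t+2)$. Concavity gives the reverse inequality, so equality holds and $L_1$ weighs $m(t+2)$. We continue with $X\cup\{x,y\}$. □

From now on the ranking is $X_1\setminus X_0,\ldots,X_q\setminus X_{q-1}$, and $v_1,\ldots,v_n$ is the list obtained by breaking its ties. The next lemma is the only step in the proof of the main theorem that uses the triangle inequality.

LEMMA 2.2. *For all $1\le s<t\le n$,*
$$\sum_{r=1}^{s}\mathbb E\,w(v_r,v_t)\ \ge\ h(s).$$

*Proof.* Let $X$ be a set of the chain and let $\sigma$ be its permutation. For every $z\in V$,
$$2w(z,X)=\sum_{x\in X}\big(w(x,z)+w(z,\sigma(x))\big)\ \ge\ \sum_{x\in X}w(x,\sigma(x))=2h(|X|). \tag{2.1}$$
This proves the claim when the chain contains a set of size $s$.

Otherwise it contains consecutive sets $X$ and $X'$ of sizes $s-1$ and $s+1$. If $t>s+1$, then $v_t$ is independent of the coin that orders $X'\setminus X$. Given $v_t=z$, the expected sum is $\frac12(w(z,X)+w(z,X'))$. If $t=s+1$, the sum equals $w(v_t,X')$, which is at least $\frac12(w(v_t,X)+w(v_t,X'))$. In both cases, (2.1) and Lemma 2.1(ii) give the lower bound $\frac12(h(s-1)+h(s+1))=h(s)$. □

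### 2.1. Monotone orderings.

A single term $\mathbb E\,w(v_s,v_t)$ can be zero, since Lemma 2.2 bounds only sums over prefixes. A rule should therefore connect each position to the earlier ones with nonincreasing weights. For a random ordering of the places, define
$$\Gamma(s,t)=\mathbb E\,a_{i_si_t},\qquad c_s=\sum_{t>s}\Gamma(s,t).$$
We call the ordering *monotone* if $\Gamma(1,t)\ge\Gamma(2,t)\ge\cdots\ge\Gamma(t-1,t)$ for every $t$.

THEOREM 2.3. *If a rule produces a monotone ordering, then the expected value of the assignment is at least $\sum_{s=1}^n c_sg_s$.*

*Proof.* The ordering is independent of the list $v_1,\ldots,v_n$. Apply (1.1) for each fixed $t$, using Lemma 2.2. The expected value is
$$\sum_t\sum_{s<t}\Gamma(s,t)\,\mathbb E\,w(v_s,v_t)\ \ge\ \sum_t\sum_{s<t}\Gamma(s,t)\,g_s=\sum_s c_sg_s.\qquad\square$$

## 3. Regular patterns.

Consider a componentwise regular pattern, and number its places so that $d_1\ge\cdots\ge d_n$. A *class* is the set of all places of one degree. No positive weight joins two different classes.

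The rule draws places uniformly from a pool, and opens the classes in order of decreasing degree. It decides when to open a class from the *expected* weight left in the pool, not from the actual weight. The opening times are thus deterministic, and all places in the pool have the same chance of being drawn in any later round.

ALGORITHM 3.1. *Start with an empty pool and with $N=A=0$. For $t=1,\ldots,n$ do the following.*

1. *Let $C$ be the unopened class of largest degree $D$, if there is one. If $N=0$ or $D>A/N$, open $C$: add its places to the pool, add $|C|$ to $N$, add $D|C|$ to $A$, and repeat this step.*
2. *Set $N_t=N$ and $\gamma_t=A/N$. Remove a uniformly random place from the pool and call it $i_t$.*
3. *Subtract $1$ from $N$, and subtract $2\gamma_t$ from $A$.*

THEOREM 3.2. *The ranking of section 2 and Algorithm 3.1 are $\frac12$-robust for the componentwise regular patterns.*

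We prove the theorem in three parts. We bound $opt$ in terms of $g$, show that the ordering is monotone, and show that it covers the weight of the pattern early enough.

LEMMA 3.3. $opt\le\sum_{t=1}^n d_tg_t$.

*Proof.* Put $d_{n+1}=0$ and fix a bijection $\varphi$. Whenever $d_t>d_{t+1}$, the first $t$ places form a union of classes of positive degree. The matrix $(a_{ij}/d_i)_{i,j\le t}$ is then doubly stochastic. By Birkhoff's theorem it is a convex combination of permutation matrices, and so
$$\sum_{i,j\le t}\frac{a_{ij}}{d_i}\,w(\varphi(i),\varphi(j))\ \le\ m(t)=2h(t).$$
Multiply by $\frac12(d_t-d_{t+1})$ and sum over these $t$. Since $d_i=d_j$ when $a_{ij}>0$, the left side becomes the value of $\varphi$. The right side becomes $\sum_t(d_t-d_{t+1})h(t)=\sum_td_tg_t$. □

The numbers $N$ and $A$ do not depend on the random choices, and $N$ is the size of the pool.

LEMMA 3.4. *For each round $t$ the following hold.*

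(i) *The expected total weight between $i_t$ and the places that remain in the pool is $\gamma_t$. In particular, $\gamma_t\ge0$.*

(ii) *At step 2, every opened class has degree at least $\gamma_t$, and every unopened class has degree at most $\gamma_t$.*

(iii) *If $t<n$, then $\gamma_{t+1}\le\gamma_t\,(1-1/N_{t+1})$.*

*Proof.* (i) We claim that $A$ is the expectation of $\sum a_{ij}$ over ordered pairs of places in the pool. Opening a class adds $D|C|$ to this sum, because the class has no weight to other classes. If the claim holds before a draw, the uniformly chosen place has expected weight $A/N=\gamma_t$ to the rest of the pool. Its removal thus lowers the expected sum by $2\gamma_t$. Both the claim and (i) follow by induction.

(ii) The second assertion is the stopping condition of step 1. For the first, note that $A/N\le D$ just after a class of degree $D$ is opened. A draw that leaves the pool nonempty multiplies $A/N$ by $(N-2)/(N-1)\le1$. A later opening leaves $A/N$ at most the degree of the new class, which is smaller than $D$.

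(iii) After round $t$ we have $A=\gamma_t(N_t-2)$. Round $t+1$ adds $N_{t+1}-N_t+1$ places to the pool, each of degree at most $\gamma_t$ by (ii). Hence
$$\gamma_{t+1}N_{t+1}\le\gamma_t(N_t-2)+\gamma_t(N_{t+1}-N_t+1)=\gamma_t(N_{t+1}-1).\qquad\square$$

LEMMA 3.5. *The ordering is monotone, and $c_s=\gamma_s$ for all $s$.*

*Proof.* Condition on the first $s$ rounds. Every neighbor of $i_s$ that has not been drawn is in the pool, since it belongs to the class of $i_s$. Any place in the pool is drawn in round $t>s$ with probability
$$\pi(s,t)=\frac1{N_t}\prod_{r=s+1}^{t-1}\Big(1-\frac1{N_r}\Big),$$
whatever happened in the first $s$ rounds. By Lemma 3.4(i), $\Gamma(s,t)=\gamma_s\pi(s,t)$. Every place is eventually drawn, so $c_s=\gamma_s$. For $s+1<t$, Lemma 3.4(iii) gives
$$\Gamma(s+1,t)=\gamma_{s+1}\pi(s+1,t)\le\gamma_s\Big(1-\frac1{N_{s+1}}\Big)\pi(s+1,t)=\Gamma(s,t).\qquad\square$$

LEMMA 3.6. *For all $t\le n$ we have $2\sum_{s\le t}\gamma_s\ge\sum_{s\le t}d_s$, with equality for $t=n$.*

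*Proof.* For $t=n$, both sides equal twice the total weight of the pattern, by Lemma 3.5. Let $t<n$, and consider step 2 of round $t+1$. The opened places are exactly $1,\ldots,t+N_{t+1}$. Comparing the amounts added to and subtracted from $A$, we get
$$2\sum_{s\le t}\gamma_s=\sum_{s\le t+N_{t+1}}d_s-N_{t+1}\gamma_{t+1}.$$
By Lemma 3.4(ii), each of the last $N_{t+1}$ degrees in this sum is at least $\gamma_{t+1}$. □

*Proof of Theorem 3.2.* By Theorem 2.3 and Lemma 3.5, the expected value is at least $\sum_s\gamma_sg_s$. The sequence $g$ is nonincreasing, so (1.1), Lemma 3.6, and Lemma 3.3 give
$$\sum_s\gamma_sg_s\ \ge\ \frac12\sum_sd_sg_s\ \ge\ \frac12\,opt.\qquad\square$$

### 3.1. More robustness results.

The same ranking serves some very irregular patterns. Call a pattern *one-sided* if its places can be split into sets $P$ and $Q$ so that every pair of positive weight joins some $i\in P$ to some $j\in Q$ with $d_i\ge d_j$. Disjoint unions of weighted stars are one-sided, and so are disjoint unions of complete bipartite graphs. We put all places of degree zero in $Q$.

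THEOREM 3.7. *List $P$ by nonincreasing degree, followed by $Q$ in uniformly random order. This rule and the ranking of section 2 are $\frac12$-robust for the one-sided patterns.*

*Proof.* Let $d_1\ge\cdots\ge d_p$ be the degrees in $P$, and put $d_{p+1}=0$. We have $\Gamma(s,t)=d_s/(n-p)$ for $s\le p<t$, and $\Gamma(s,t)=0$ for all other $s<t$. The ordering is monotone, so the expected value is at least
$$\sum_{s\le p}d_sg_s=\sum_{t\le p}(d_t-d_{t+1})h(t).$$

For $t\le p$, the matrix $(a_{ij}/d_i)_{i\le t,\,j\in Q}$ has row sums $1$ and column sums at most $1$. It is therefore a convex combination of $t$-matchings. A $t$-matching of $G$, taken in both directions, is a $2t$-linkage. Its weight is thus at most $h(2t)\le2h(t)$. Summing as in Lemma 3.3 gives $opt\le2\sum_{t\le p}(d_t-d_{t+1})h(t)$. □

When the pattern and the metric are both available, randomization can be removed.

COROLLARY 3.8. *Maximum quadratic assignment with a metric and a componentwise regular pattern has a deterministic polynomial-time $\frac12$-approximation.*

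*Proof.* We use conditional expectations. The expected value is $\sum_{s<t}\gamma_s\pi(s,t)\,\mathbb E\,w(v_s,v_t)$. It can be evaluated under any partial choice of the tie-breaking coins, so we fix these first.

We then fix $i_1,i_2,\ldots$ in turn. Given the earlier draws, we need the probability that a specified place is drawn in a specified round. We also need the joint probability for two places of one class and two rounds. Each of these is zero or a product of at most $n$ factors of the forms $1/N_r$, $1-1/N_r$, and $1-2/N_r$. All conditional expectations are therefore computable in polynomial time. □

## 4. Clustering.

Suppose that sizes $k_1,\ldots,k_p\ge1$ with sum $n$ are given, together with priorities $b_1,\ldots,b_p\ge0$. We seek a partition $V_1,\ldots,V_p$ of $V$ with $|V_j|=k_j$ that maximizes $\sum_jb_jW(V_j)$, where $W(V_j)$ is the total weight of the edges inside $V_j$. The problem of [5] is the case $b_1=\cdots=b_p=1$. The choice $b_j=1/k_j$ gives the objective normalized by cluster size.

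THEOREM 4.1. *Every metric has a ranking, computable in polynomial time, with the following property. For all sizes and priorities, a random partition of expected value at least $\frac12\,opt$ can be produced from the ranking alone in polynomial time. Given the metric as well, a partition of value at least $\frac12\,opt$ can be found deterministically in polynomial time.*

*Proof.* Take $p$ disjoint cliques of sizes $k_1,\ldots,k_p$, and give the edges of the $j$th clique weight $b_j$. Every place of that clique has degree $b_j(k_j-1)$. Apply Theorem 3.2 and Corollary 3.8. □

One cluster together with singletons is the max-sum dispersion problem. As observed in [1], under the Strongish Planted Clique Hypothesis that problem has no $(\frac12+\varepsilon)$-approximation running in time $n^{o(\log n)}$. Under this hypothesis, then, the ranking gives the best ratio attainable in polynomial time, even when the sizes are known in advance.

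## 5. The limit of robustness.

We now show, with no complexity assumption, that the constant in Theorem 3.2 cannot be increased. We allow much more than a ranking. A *scheme with $B$ bits* consists of an encoder and a decoder. The encoder maps a metric on $V$ to one of at most $2^B$ summaries. The decoder maps a summary and a pattern to a bijection $I\to V$. They may use unlimited time and independent random coins. The scheme is $\alpha$-robust for a class of patterns if its expected value is at least $\alpha\cdot opt$ for every metric and every pattern in the class. A ranking and a rule form a scheme with $O(n\log n)$ bits.

THEOREM 5.1. *For all $\varepsilon,\eta>0$ there is a $d$ such that, for all sufficiently large even $n$, no scheme with $n^{2-\eta}$ bits is $(\frac12+\varepsilon)$-robust for the patterns with integer weights and all degrees equal to $d$. This holds even for metrics with all distances in $\{1,2\}$.*

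We may assume that $\varepsilon\le\frac12$ and $\eta\le1$. Set $\delta=\varepsilon/4$ and $d=\lceil64/(\eta\delta)\rceil$. Let the random pattern $H$ be the sum of $d$ independent uniform perfect matchings on $I$. Its total weight is $M=dn/2$. We first show that no sparse graph can hold much of $H$.

LEMMA 5.2. *Let $n$ be sufficiently large and let $F\subseteq E$ satisfy $|F|\le n^{2-\eta/2}$. Let $Y$ be the maximum, over all bijections, of the weight of $H$ that is mapped into $F$. Then $\mathbb E\,Y\le\delta M$.*

*Proof.* Call a vertex *heavy* if it meets more than $n^{1-\eta/4}$ edges of $F$. There are at most $2n^{1-\eta/4}$ heavy vertices. Fix a bijection $\varphi$. Generate each matching by repeatedly giving the first unmatched place a uniformly random unmatched partner. There are $M$ steps in all.

A step is *exceptional* if its first place is mapped to a heavy vertex, or if fewer than $\delta n/4$ partners are available. For large $n$, the number of exceptional steps is at most
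$$d\,(2n^{1-\eta/4}+\delta n/8+1)\le\delta M/2.$$
Given the past, any other step produces an edge of $F$ with probability at most $4n^{-\eta/4}/\delta$. The probability that at least $\delta M/4$ such steps do so is at most
$$2^M\big(4n^{-\eta/4}/\delta\big)^{\delta M/4}\le2^{O(n)}\,n^{-2n},$$
by the choice of $d$. A union bound over the $n!$ bijections shows that $Y\le\frac34\delta M$ with probability $1-o(1)$, uniformly in $F$. Since $Y\le M$ always, the lemma follows. □

*Proof of Theorem 5.1.* Fix a scheme. For a summary $\sigma$ and an edge $e\in E$, let $f_\sigma(e)$ be the expected pattern weight that the decoder maps onto $e$. The expectation is over $H$ and the decoder's coins. Thus $f_\sigma(E)=M$. The set
$$F_\sigma=\{e: f_\sigma(e)>Mn^{\eta/2-2}\}$$
has at most $n^{2-\eta/2}$ edges, and Lemma 5.2 gives $f_\sigma(F_\sigma)\le\delta M$.

Let $R\subseteq E$ contain each edge independently with probability $\delta$. The expectation of $f_\sigma(R\setminus F_\sigma)$ is at most $\delta M$, and $\sum_{e\notin F_\sigma}f_\sigma(e)^2\le M^2n^{\eta/2-2}$. By Hoeffding's inequality [8],
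$$\Pr\big[f_\sigma(R\setminus F_\sigma)\ge2\delta M\big]\le\exp\big(-2\delta^2n^{2-\eta/2}\big).$$
There are at most $2^{n^{2-\eta}}$ summaries. Hence, with probability $1-o(1)$,
$$f_\sigma(R)\le3\delta M\quad\text{for every summary }\sigma. \tag{5.1}$$

We also use a theorem of Alon and Füredi [2]. For fixed $d$ and $\delta>0$, and any $n$-vertex graph of maximum degree at most $d$, the probability that $R$ contains no copy of that graph tends to zero, uniformly over such graphs. By Markov's inequality, with probability $1-o(1)$ over $R$, the support of $H$ embeds in $R$ with probability at least $1-\delta$ over $H$.

Fix an $R$ that has this property and satisfies (5.1). Let $w=2$ on $R$ and $w=1$ on the other edges; this is a metric. Then $\mathbb E_H\,opt\ge(2-\delta)M$. The summary is independent of $H$, so by (5.1) the expected value of the scheme, averaged over $H$, is at most $(1+3\delta)M$. Finally,
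$$\big(\tfrac12+\varepsilon\big)(2-\delta)\ge1+2\varepsilon-\delta>1+3\delta.$$
Therefore the scheme fails on some pattern in the support of $H$. □

The patterns in Theorem 5.1 are random regular multigraphs. The theorem does not exclude a ranking, found in superpolynomial time, that exceeds $\frac12$ for clustering alone. We leave this question open, together with that of $\frac12$-robustness for arbitrary patterns.
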